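# Exact efficiency limits of weighted rank regression for longitudinal data with many Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**
Weighted Wilcoxon methods for longitudinal data minimize a weighted sum of absolute differences between residuals of different subjects. We ask how much efficiency the weights can extract from the within-subject correlation, and for how many covariates at once. We consider $N$ subjects with a fixed common number of visits, $p=N^{o(1)}$ independent Gaussian covariates that vary within subjects, and errors with a regular density and a positive exchangeable rank correlation. We find the exact limit of the smallest truncated mean squared error over all nonnegative weights that depend only on the covariates. The limit is a function of $\kappa=\lim(\log N)/p$. It equals the variance of the optimal Wilcoxon-score estimating equations if and only if $\kappa$ is at least an explicit constant. When $\kappa=0$, no weights improve on equal weights. The same limit governs oracle estimators, averaged over the position of the active set, even if only one covariate is active. Explicit weights approach the limit. For a fixed number of active covariates, recomputing them after consistent selection restores the optimal variance.

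**Keywords** Correlated data · Efficiency bound · Phase transition · Rank-based method · Variable selection

## 1 Introduction

The Wilcoxon dispersion (Jaeckel 1972) is convex, resists outlying responses and is minimized by linear programming. It remains convex when each pair of residuals receives a nonnegative weight (Sievers 1983). Such weights have been used to control leverage (Naranjo and Hettmansperger 1994; Wang and Li 2009). For longitudinal data, Jung and Ying (2003) studied the unweighted estimator, and Wang and Zhao (2008) introduced weights reflecting correlation and cluster size.

Fu et al. (2020) combined both kinds of weights with a SCAD penalty, in a criterion that compares only observations from different subjects. In their simulations with normal errors, weighting helped the subject-level covariates. For the within-subject covariate it gave relative efficiencies of 0.90 to 0.94, against 1.8 to 4.2 for generalized estimating equations (GEE), and they left this gap open. They also tested their weights by appending irrelevant Gaussian covariates to a real data set. Together these experiments suggest a question. If the pair weights may be chosen freely, for how many within-subject covariates can the gap be closed, and do irrelevant covariates count?

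Existing efficiency gains come from changing the criterion. Wang and Zhu (2006) combined between-subject and within-subject ranks, and Fu and Wang (2012) derived optimal rank estimating functions under exchangeable correlation, both in fixed dimension. Theory in growing dimension is available for penalized GEE (Wang et al. 2012) and for rank regression with independent errors (Wang et al. 2020; Tu et al. 2026). We know of no result that optimizes over the pair weights in growing dimension.

There are of order $N^2$ weights, and only of order $Np$ coefficients in the optimal estimating equations. One might therefore expect the weights to suffice for large $p$. For balanced data with $p=N^{o(1)}$ Gaussian covariates and exchangeable correlation, we show that nonnegative covariate-based weights suffice only up to a constant times $\log N$. We determine the constant and the whole efficiency curve beyond it. Irrelevant covariates count fully. The lower bound concerns the estimator itself and imposes no smoothness, boundedness or product form on the weights.

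Several ideas are borrowed. Our construction uses the truncation argument for importance sampling of Chatterjee and Diaconis (2018). Related thresholds occur for random convex hulls (Dyer et al. 1992) and for Gaussian database alignment (Dai et al. 2019). Our lower bound uses Kron reduction of electrical networks (Dörfler and Bullo 2013).

Section 2 gives the weights and the theorems. Section 3 evaluates the limits, Sect. 4 treats redundant covariates, and Sect. 5 concludes. The proofs are in the Appendix.

## 2 Methodology

Subject $i=1,\dots,N$ is observed at visits $k=1,\dots,n$, where $n\ge2$ is fixed. Write $u=(i,k)$ and $M=nN$, and let
$$Y_u=\beta_0+X_u^\top\beta+\epsilon_u,\qquad \beta\in\mathbb R^p .$$
The errors have marginal distribution function $F$ and density $f$. Put $\psi=2F-1$, $\gamma=\int f^2$ and $\tau^2=1/(12\gamma^2)$. Let $R$ be the correlation matrix of $(\psi(\epsilon_{i1}),\dots,\psi(\epsilon_{in}))$. Except in Theorem 3, $R$ is exchangeable with parameter $\rho\in(0,1)$. The $p$ covariates are independent and standard normal, and each has exchangeable within-subject correlation $\rho_x\in[0,1)$. Conditions C1–C4 in the Appendix state the assumptions in full.

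Let $e=\{u,v\}$ range over pairs of observations from different subjects. A *weighting* $b$ is a family of numbers $b_e=b_{uv}\ge0$, not all zero, which may depend arbitrarily on the design matrix $X$ and on the error distribution. The dispersion is
$$\sum_{e=\{u,v\}} b_{uv}\,\big|Y_u-Y_v-(X_u-X_v)^\top\beta\big|. \tag{1}$$
For balanced data this class contains the IND, WIL and GR criteria of Fu et al. (2020). It excludes their HBR weights, which depend on residuals.

If $\beta$ is supported on $S$, the oracle estimator $\hat\beta_S$ is any minimizer of (1) among vectors supported on $S$. We assess a weighting by
$$\mathcal R_d(b)=\binom pd^{-1}\sum_{|S|=d}E\left[\min\left\{\frac{M|\hat\beta_S-\beta_S|^2}{d\,\tau^2},\,p^2\right\}\,\middle|\,X\right],$$
where each term is computed with $\beta$ supported on $S$. The case $d=p$ is ordinary estimation in the full model. The truncation avoids moment assumptions on the errors, and it only strengthens the lower bound.

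### 2.1 Weights for within-subject covariates

Let $\bar X_i$ be the covariate mean of subject $i$, and put
$$\omega=\frac{1+(n-1)\rho_x}{n},\qquad W_{ik}=\frac{\bar X_i-\omega X_{ik}}{\sqrt{\omega(1-\omega)}} .$$
Then $\xi_u=(X_u,W_u)$ is standard normal in $\mathbb R^{2p}$. With $\mu_1=1+(n-1)\rho$ and $\mu_2=1-\rho$, the estimating function $\sum_u(X_u-tW_u)\psi(\epsilon_u)$ has sandwich variance $\tau^2V(t)/M$ per coordinate, where
$$V(t)=\mu_1\big(\sqrt\omega-t\sqrt{1-\omega}\big)^2+\mu_2\big(\sqrt{1-\omega}+t\sqrt\omega\big)^2 .$$
Equal weights correspond to $t=0$. The minimizer and minimum of $V$ are
$$t_*=\frac{(\mu_1-\mu_2)\sqrt{\omega(1-\omega)}}{(1-\omega)\mu_1+\omega\mu_2},\qquad v_*=\Big(\frac\omega{\mu_1}+\frac{1-\omega}{\mu_2}\Big)^{-1}.$$
We call $v_*$ the rank-GEE bound. It is the Gauss–Markov bound for estimating functions that are linear in the scores $\psi(\epsilon_u)$.

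For real $t$, define $a=a(t)\in[0,1)$ and $J(t)$ by
$$a(1+a)=\frac{2t^2}{1+t^2},\qquad J(t)=\log\frac{2+a}{2\sqrt{1-a^2}} . \tag{2}$$
The function $J$ is even and continuous, and it increases strictly from $0$ to $\infty$ on $[0,\infty)$. Put
$$K(t)=\begin{pmatrix}a&t(1-a)\\ t(1-a)&-a^2/(2+a)\end{pmatrix}.$$
Let $\Lambda_t$ be the joint density of two standard normal vectors in $\mathbb R^2$ with cross-covariance $K(t)$, divided by the product of their marginal densities. Write $\xi_{us}=(X_{us},W_{us})$. Given $t_1,\dots,t_p$ and a fixed $\eta\in(0,1/2)$, we propose
$$b_{ik,jk}=N^{-2}\min\Big\{\prod_{s=1}^p\Lambda_{t_s}(\xi_{iks},\xi_{jks}),\;N^{1-\eta}\Big\},\qquad b_{ik,jl}=0\quad(k\ne l). \tag{3}$$
Under the joint law that defines $\Lambda_t$, we have $E(X-X'\mid X,W)=(1-a)(X-tW)$. Comparisons between subjects can therefore reproduce the instrument $X-tW$. With these weights, (1) is still an $L_1$ regression on pairwise differences.

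### 2.2 Asymptotic properties

For $\kappa\ge0$ define
$$v(\kappa)=\min\{EV(\Theta):\ EJ(\Theta)\le\kappa\},$$
where the minimum is over random variables $\Theta$ with values in $[0,t_*]$.

**Theorem 1** *Assume C1–C4. In particular, $(\log N)/p\to\kappa<\infty$, $p=N^{o(1)}$, and $d$ divides $p$. Then*
$$\inf_b\mathcal R_d(b)\to v(\kappa)\quad\text{in probability.}$$
*Moreover:*

(a) *$v(\kappa)=v_*$ if and only if $\kappa\ge J(t_*)$.*

(b) *$v(0)=V(0)$, which equal weights attain.*

(c) *If $t_*\le1$, as is always the case when $\rho_x=0$, then $v(\kappa)=V(\min\{t_*,J^{-1}(\kappa)\})$.*

The theorem can be read as a budget constraint. Choosing a partner among $N$ subjects supplies $\log N$ units of information. Tilting one covariate from $X$ to $X-tW$ costs $J(t)$ units.

**Theorem 2** *Assume C1–C3 and $p=O(\log N)$, with fixed $p$ allowed. Use the weights (3) with $t_s\in[0,t_*]$ and $\sum_sJ(t_s)\le(1-2\eta)\log N$. Then, for some $c>0$, every support $S$ and $s\in S$,*
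$$\hat\beta_{S,s}-\beta_s=\frac{\sqrt3\,\tau}{M}\sum_u(X_{us}-t_sW_{us})\psi(\epsilon_u)+O_p(N^{-1/2-c}).$$
*Also, $\mathcal R_d(b)\le p^{-1}\sum_sV(t_s)+o_p(1)$ for every $d\le p$.*

The scale $\log N$ is not special to exchangeable errors.

**Theorem 3** *Assume C1, C4, and C2 with $\rho_x=0$, and let $R$ be arbitrary. Put $Q=R^{-1}$ and $t^{(k)}=(\sum_{l\ne k}Q_{kl}^2)^{1/2}/Q_{kk}$. Then $\inf_b\mathcal R_d(b)$ converges in probability*

(a) *to the equal-weight value $1$, if $\kappa=0$;*

(b) *to the rank-GEE bound $n/\operatorname{tr}Q$, if $\kappa>\max_kJ(t^{(k)})$.*

## 3 Efficiency calculations

When $\rho_x=0$,
$$V(t)=1-2\rho\sqrt{n-1}\,t+\{1+(n-2)\rho\}t^2,\qquad t_*=\frac{\rho\sqrt{n-1}}{1+(n-2)\rho}\le1 .$$
Table 1 gives the critical value $1/J(t_*)$ of $p/\log N$ and the best efficiency $1/v(\kappa)$ relative to equal weights. The entries are limits computed from Theorem 1, not simulation results.

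**Table 1** Critical dimension and best relative efficiency (Eff) for $\rho_x=0$

| $n$ | $\rho$ | Critical $p/\log N$ | Eff of rank GEE | Eff at $p=20\log N$ | Eff at $p=100\log N$ |
|---|---|---|---|---|---|
| 2 | 0.5 | 5.22 | 1.33 | 1.22 | 1.10 |
| 2 | 0.8 | 2.61 | 2.78 | 1.46 | 1.18 |
| 3 | 0.5 | 5.74 | 1.50 | 1.33 | 1.15 |
| 3 | 0.8 | 3.67 | 3.46 | 1.75 | 1.27 |
| 10 | 0.5 | 12.47 | 1.82 | 1.74 | 1.34 |
| 10 | 0.8 | 10.85 | 4.51 | 3.51 | 1.69 |

The gain decays slowly beyond the threshold. Since $J(t)=t^2+O(t^4)$, we have $v(\kappa)=1-2\rho\sqrt{(n-1)\kappa}+O(\kappa)$ as $\kappa\to0$.

## 4 Redundant covariates

An oracle property says that a penalized estimator behaves like $\hat\beta_S$ computed with the same weights. By Theorem 1, the best average accuracy of that oracle is set by the number $p$ of candidate covariates, and not by the number $d$ of active ones.

For example, take $n=3$, $\rho=0.8$, $\rho_x=0$ and a single active covariate. With no other candidates, the limiting efficiency is 3.46. If the covariate is placed at random among $100\log N$ candidates, weights fixed before seeing the responses achieve at most 1.27 in the limit, even with perfect selection. Selecting first removes this loss.

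**Corollary** *Assume C1–C3. Let the support $S$ have fixed size $d$, let $p$ be arbitrary, and suppose $P(\hat S=S)\to1$. Compute (3) from the covariates in $\hat S$ only, with $t_s=t_*$ and $\eta=1/4$, and minimize (1) over these covariates. The resulting estimator satisfies $\sqrt M(\tilde\beta_S-\beta_S)\to N(0,\tau^2v_*I_d)$ in distribution.*

Indeed, on $\{\hat S=S\}$ this is the estimator of Theorem 2 with $p=d$. The central limit theorem over subjects applies to its expansion.

## 5 Conclusion

In the Gaussian model studied here, between-subject weights can close the gap noted by Fu et al. (2020), up to the rank-GEE bound. They can do so for about $(\log N)/J(t_*)$ covariates and no more. With many candidates, weights meant for efficiency should therefore be computed after selection.

The results are asymptotic, and we have not studied their accuracy at moderate $N$. The construction treats $\rho$ and the covariate distribution as known. Unequal cluster sizes, non-Gaussian covariates and polynomially large $p$ are not covered. The lower bound does not apply to criteria with within-subject pairs, negative weights or response-dependent weights.

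## Appendix

**C1** The error vectors of the subjects are i.i.d. and independent of $X$, with a fixed, everywhere positive density on $\mathbb R^n$. Their coordinates share a bounded Lipschitz density $f$.

**C2** The vectors $(X_{i1s},\dots,X_{ins})$, $i\le N$, $s\le p$, are independent $N(0,\Omega)$, where $\Omega$ is the exchangeable correlation matrix with parameter $\rho_x\in[0,1)$.

**C3** $R$ is exchangeable with parameter $\rho\in(0,1)$.

**C4** $(\log N)/p\to\kappa\in[0,\infty)$, $\log p=o(\log N)$, and $d=d_N$ divides $p$.

Positive constants $c,C$ may change from line to line. Constants and $o(1)$ terms are uniform in the weights, supports and bases that appear. Put $\bar p=p+\log N$ and $r=\bar p^2N^{-1/2}$. Throughout, $\bar p=N^{o(1)}$, so powers of $\bar p$ are absorbed by factors $N^{-c}$. Under C4, $\bar p\le Cp$.

Orient each pair $e=\{u,v\}$ arbitrarily, and put $\Delta_e=X_u-X_v$ and $\epsilon_e=\epsilon_u-\epsilon_v$. Let $\pi_u=\sum_vb_{uv}$, and let $L$ be the Laplacian, $(Lx)_u=\sum_vb_{uv}(x_u-x_v)$. Define
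$$G=LX,\quad D=X^\top LX,\quad U=\sum_eb_e\Delta_e\operatorname{sign}(\epsilon_e),\quad \mathbf R=I_N\otimes R .$$
A subscript $S$ denotes a subvector or principal submatrix. For an orthonormal basis $q_1,\dots,q_p$ of $\mathbb R^p$, put $x_s=Xq_s$, $w_s=Wq_s$ and $\lambda_s=x_s^\top Lx_s$. When $\lambda_s>0$, put
$$z_s=Lx_s/\lambda_s,\qquad \theta_s=-z_s^\top w_s .$$
Note that $z_s^\top x_s=1$. The lemmas use only two facts about $W$: each $\xi_u=(X_u,W_u)$ is standard normal, and different subjects are independent.

**Lemma 1** *Under C2, with probability tending to one:*

(a) *$\max_u|\xi_u|^2\le C\bar p$, and $\|M^{-1}X^\top(I_N\otimes A)X-n^{-1}\operatorname{tr}(A\Omega)I_p\|\le N^{-1/3}\|A\|$ for all $n\times n$ matrices $A$.*

*If C4 also holds, then for some $c_0>0$, with probability tending to one:*

(b) *$|X_u|^2\ge c_0p$ and $|X_u-X_v|^2\ge c_0p$ for all $u\ne v$.*

(c) *The set $\mathcal H=\{u:\big||X_u|^2-p\big|>c_0p/4\}$ has at most $N^{1-c}$ elements.*

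(d) *For every $v$, every coordinate vector $\mathbf e_s$ and $y=X_v\pm\mathbf e_s$, at most $N^{1-c}$ indices $u$ satisfy $y^\top X_u\ge y^\top X_v$.*

*Proof* Part (a) follows from chi-squared tail bounds, and from Chebyshev's inequality in Frobenius norm applied to a basis of matrices $A$. Part (b) follows from $P(\chi_p^2\le xp)\le(ex)^{p/2}$, $N\le e^{Cp}$ and a union bound. For (c), use $P(u\in\mathcal H)\le2e^{-cp}$ and Markov's inequality.

For (d), condition on the subject of $v$, with $|X_v|^2\ge c_0p$. Then $y^\top X_v/|y|\ge c\sqrt p$, so an observation from another subject lies in the half-space with probability at most $N^{-c}$. By Hoeffding's inequality over subjects, the count exceeds $n+MN^{-c}+N^{2/3}$ with probability at most $\exp(-cN^{1/3})$. A union bound finishes the proof. ∎

In Lemmas 2–4, C1 is assumed, and probabilities are conditional on a design satisfying Lemma 1.

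**Lemma 2** *For every weighting and $q\in\mathbb R^p$, we have $U=\sum_uG_u\psi(\epsilon_u)+U'$, where*
$$E(q^\top U)^2=\tfrac13(Gq)^\top\mathbf RGq+E(q^\top U')^2,\qquad E(q^\top U')^2\asymp\sum_eb_e^2(q^\top\Delta_e)^2 .$$
*The matrix $R$ is positive definite. Also, $E(q^\top U)^4\le C\{E(q^\top U)^2\}^2$ and $E|U|^4\le C(E|U|^2)^2$.*

*Proof* Put $h(x,y)=\operatorname{sign}(x-y)-\psi(x)+\psi(y)$, so that $U'=\sum_eb_e\Delta_eh(\epsilon_u,\epsilon_v)$. Grouping by subjects gives the orthogonal Hoeffding decomposition $q^\top U=\sum_iT_i+\sum_{i<j}T_{ij}$.

Because the error density is positive, the $n$ functions $\psi(\epsilon_{ik})$ are linearly independent. So are the $n^2$ functions $h(\epsilon_{ik},\epsilon_{jl})$, since each jumps across its own hyperplane. Equivalence of norms on these two finite-dimensional spaces of bounded functions gives the second-moment statements. It also gives $\|T_i\|_4\le C\|T_i\|_2$ and $\|T_{ij}\|_4\le C\|T_{ij}\|_2$.

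Burkholder's inequality implies $\|\sum_j\zeta_j\|_4^2\le C\sum_j\|\zeta_j\|_4^2$ for martingale differences. Apply it to $\zeta_j=T_j+\sum_{i<j}T_{ij}$, and then to the inner sums. This bounds $E(q^\top U)^4$. Minkowski's inequality for $\sum_sU_s^2$ then bounds $E|U|^4$. ∎

**Lemma 3** *Suppose $\sum_eb_e\le\bar p^{\,C}$, $\sum_eb_e^2\le\bar p^{\,C}/N$ and $\sum_u\pi_u^2\le N^{-c}$. There is $c'>0$ such that, for each $S$, the following holds with probability at least $1-N^{-c'}$. For every $|\delta|\le r$, every subgradient $g$ of $\sum_eb_e|\epsilon_e-\Delta_{e,S}^\top\delta|$ satisfies*
$$|g+U_S-2\gamma D_S\delta|\le N^{-1/2-c'} .$$

*Proof* Drop $S$ from the notation, and put $U(\delta)=\sum_eb_e\Delta_e\operatorname{sign}(\epsilon_e-\Delta_e^\top\delta)$. Subgradients are convex combinations of limits of $-U(\delta')$ at nearby points of differentiability. It therefore suffices to bound $U(\delta)-U+2\gamma D\delta$ on a countable dense subset of $\{|\delta|<2r\}$.

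Take the Hoeffding decomposition of $U(\delta)-U$. Since $f$ is Lipschitz, its mean and first-order terms sum to
$$-2\gamma D\delta-2\sum_u\{f(\epsilon_u)-\gamma\}D^{(u)}\delta+O(\bar p^{\,C}r^2),\qquad D^{(u)}=\sum_{e\ni u}b_e\Delta_e\Delta_e^\top .$$
The random matrix in the second term has expected squared Frobenius norm at most $C\bar p^2\sum_u\pi_u^2$. The expected supremum of that term is thus $O(N^{-1/2-c})$.

For the degenerate part we use two standard facts (de la Peña and Giné 1999, Chap. 3). First, by decoupling and symmetrization, the expected supremum of the degenerate part of $\sum_{i<j}k^\delta_{ij}(\epsilon_i,\epsilon_j)$ is at most
$$CE\sup_\delta\Big|\sum_{i<j}\sigma_i\sigma_j'k^\delta_{ij}(\epsilon_i,\epsilon_j')\Big|,$$
where $\sigma,\sigma'$ are independent random signs and $\epsilon'$ is an independent copy of the errors. Second, the expected maximum of $m$ forms $|\sum a_{ij}\sigma_i\sigma_j'|$ is at most $C\log(2m)$ times the largest value of $(\sum a_{ij}^2)^{1/2}$.

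Apply these facts to each coordinate. Given the errors, $\delta$ produces at most $(2M^2+1)^p$ sign patterns. The term for pair $e$ is bounded by $2b_e|\Delta_e|1\{|\epsilon_u-\epsilon_v'|\le2r|\Delta_e|\}$. Hence the expected supremum is at most
$$\bar p^{\,C}\Big(r\sum_eb_e^2\Big)^{1/2}\le N^{-3/4+o(1)} .$$
Markov's inequality completes the proof. ∎

The next lemma shows that bounded risk forces enough regularity to linearize the estimator.

**Lemma 4** *Assume C4, $\sum_eb_e=1$ and $\mathcal R_d(b)\le C_0$. For large $N$,*
$$\|G\|_F\le p^5N^{-1/2}. \tag{4}$$
*Moreover, there is an orthonormal basis such that, for each fixed $c_1>0$,*
$$\mathcal R_d(b)\ge\frac1p\sum_{s:\lambda_s\ge c_1}Mz_s^\top\mathbf Rz_s-o(1). \tag{5}$$

*Proof* By averaging, some partition of $\{1,\dots,p\}$ into blocks $S$ of size $d$ has average risk at most $\mathcal R_d(b)$. Stack the errors $\hat\beta_S-\beta_S$ of its blocks into $\hat\delta\in\mathbb R^p$. By Markov's inequality, with probability at least $1-C_0/p$ no block loss is truncated. On that event $|\hat\delta_S|\le r$ for all blocks.

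*Step 1: second moments.* On the same event, the optimality condition for $\hat\delta_S$ gives
$$|U_S|\le\Xi:=2\sum_eb_e|\Delta_e|1\{|\epsilon_e|\le r|\Delta_e|\}.$$
Thus $|U|\le\sqrt p\,\Xi$. Since $E\Xi\le Cpr$, we get $P(|U|>p^2r)\to0$. Lemma 2 and the Paley–Zygmund inequality now force $E|U|^2\le2p^4r^2$. By Lemmas 2 and 1(b),
$$\|G\|_F^2+\sum_eb_e^2\le Cp^8/N .$$
This proves (4).

*Step 2: degrees.* For any set $A$ of observations and any vector $y$,
$$\sum_{u\in A}y^\top G_u=\sum_{u\in A,\,u'\notin A}b_{uu'}\,y^\top(X_u-X_{u'}).$$
Fix $v$ and $y=X_v\pm\mathbf e_s$. Take $A=\{u:y^\top X_u\ge y^\top X_v\}$, and then the same set with strict inequality. In both cases all terms on the right are nonnegative. Keeping those that involve $v$, and using Lemma 1(d) and (4), gives
$$\sum_ub_{uv}|y^\top(X_u-X_v)|\le2|y|\,|A|^{1/2}\|G\|_F\le N^{-c}.$$
The two choices of $y$ differ by $2\mathbf e_s$, so $\sum_ub_{uv}|X_{us}-X_{vs}|\le N^{-c}$. Sum over $s$ and use Lemma 1(b) to get $\pi_v\le N^{-c}$. Since $\sum_v\pi_v=2$, Lemma 3 applies.

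*Step 3: the bound.* Form the basis from eigenvectors of the matrices $D_S$ of the blocks. On an event $\mathcal A$ of probability $1-o(1)$, no loss is truncated and
$$2\gamma\lambda_s\,q_s^\top\hat\delta=q_s^\top U+O(N^{-1/2-c})\quad\text{for all }s .$$
The fourth-moment bound and the Cauchy–Schwarz inequality give
$$E\{(q_s^\top U)^21_{\mathcal A}\}\ge(1-o(1))E(q_s^\top U)^2\ge(1-o(1))\lambda_s^2\,z_s^\top\mathbf Rz_s/3 .$$
Substituting into $\mathcal R_d(b)\ge M(p\tau^2)^{-1}\sum_sE\{(q_s^\top\hat\delta)^21_{\mathcal A}\}$ proves (5). ∎

**Lemma 5** *For a symmetric $2\times2$ matrix $K$ with $\|K\|<1$, put $\mathcal I(K)=-\frac12\log\det(I-K^2)$. Then*
$$\mathcal I(K)\ge J\{K_{12}/(1-K_{11})\}.$$
*Also $\|K(t)\|<1$ and $\mathcal I(K(t))=J(t)$.*

*Proof* Write $\alpha=K_{11}$, $t=K_{12}/(1-\alpha)$ and $y=(1-\alpha)/(1+\alpha)$. Then
$$\det(I-K^2)=(1-\alpha^2)\Big(1-K_{22}-\frac{K_{12}^2}{1-\alpha}\Big)\Big(1+K_{22}-\frac{K_{12}^2}{1+\alpha}\Big).$$
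The last two factors are positive Schur complements, and their sum is $2(1-t^2y)$. Hence
$$e^{-\mathcal I(K)}\le\frac{2\sqrt y}{1+y}(1-t^2y).$$
The derivative of the right side in $y$ has the sign of $1-(1+3t^2)y-t^2y^2$. The unique positive root corresponds to $\alpha=a(t)$. There $1-t^2y=2/(2+a)$, so the maximum is $e^{-J(t)}$. For $K(t)$ both Schur complements equal $2/(2+a)$, which proves the last assertions. ∎

Put $m=\lfloor Np^{-16}\rfloor$. A *matching* is a set of $m$ pairs involving $2m$ distinct subjects. For a matching define
$$A^\pm=\frac1{2m}\sum_{\{u,v\}}(\xi_u\pm\xi_v)(\xi_u\pm\xi_v)^\top,\qquad A^0=\frac{A^++A^-}2 .$$
For a positive definite $\ell\times\ell$ matrix $A$, let $\Phi(A)=\frac12(\operatorname{tr}A-\log\det A-\ell)\ge0$.

**Lemma 6** *Under C4, with probability tending to one, every matching satisfies*
$$\Phi(A^+)+\Phi(A^-)\le\log N+C\log p,\qquad \Phi(A^0)\le C\log p .$$

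*Proof* For a fixed matching, $mA^+$ and $mA^-$ are independent standard Wishart matrices of order $\ell=2p$ with $m$ degrees of freedom. Integrating against the Wishart density gives
$$E\exp\{(1-1/p)\,m\,\Phi(A^\pm)\}=\frac{g(m/(2p))}{g(m/2)},\qquad g(x)=\Gamma_\ell(x)(e/x)^{\ell x},$$
where $\Gamma_\ell$ is the multivariate gamma function. Stirling's formula gives $|\log g(x)|\le C\ell^2\log x$ for $x\ge\ell$, so the expectation is $e^{o(m)}$.

There are at most $\binom{M^2}m\le(eM^2/m)^m$ matchings, and $\log(eM^2/m)=\log N+O(\log p)$. Markov's inequality and a union bound prove the first claim, because $(\log N)/p$ is bounded.

The matrix $2mA^0$ is Wishart with $2m$ degrees of freedom and depends only on the set of endpoints. There are at most $\{eM/(2m)\}^{2m}$ such sets, and the same argument proves the second claim. ∎

The budget constraint is the following statement.

**Lemma 7** *Assume C2 and C4, and fix $\varepsilon>0$. There is $c_1>0$ such that, on the events of Lemmas 1 and 6 and for large $N$, the following holds. For every weighting with $\sum_eb_e=1$ that satisfies (4), and every orthonormal basis, there is a set $\mathcal G$ of at least $(1-\varepsilon)p$ indices with*
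$$\lambda_s\ge c_1,\quad|\theta_s|\le1/c_1\quad(s\in\mathcal G),\qquad\sum_{s\in\mathcal G}J(\theta_s)\le\log N+o(p).$$

*Proof* Adding $N^{-10}$ to every between-subject weight changes $G$, $X^\top LX$ and $W^\top LX$ by $O(N^{-7})$. We may therefore assume that the weighted graph is connected.

*Step 1: eliminating atypical observations.* The set $\mathcal H$ is small, but it may carry much of the weight. Let $\mathcal T$ be its complement, and define
$$\Gamma=-L_{\mathcal{TH}}L_{\mathcal{HH}}^{-1},\qquad B=L_{\mathcal{TH}}L_{\mathcal{HH}}^{-1}L_{\mathcal{HT}},\qquad\tilde L=L_{\mathcal{TT}}-B,$$
with $B=0$ if $\mathcal H$ is empty. The matrix $L_{\mathcal{HH}}$ is positive definite with nonpositive off-diagonal entries, so its inverse has nonnegative entries. Together with $L\mathbf 1=0$, this gives three facts:

- $\Gamma$ has nonnegative entries and unit column sums.
- $B$ is positive semidefinite, with nonnegative entries and rank at most $|\mathcal H|$.
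- $\tilde L$ is the Laplacian on $\mathcal T$ with weights $\tilde b_{uv}=b_{uv}+B_{uv}$, $u\ne v$.

Block elimination gives $\tilde G:=\tilde LX_{\mathcal T}=G_{\mathcal T}+\Gamma G_{\mathcal H}$. By (4) and Lemma 1(c), $\sum_{v\in\mathcal H}|G_v|\le N^{-c}$. Writing $\xi=(X,W)$ for the $M\times2p$ matrix, we obtain
$$\|\xi_{\mathcal T}^\top\tilde LX_{\mathcal T}-\xi^\top LX\|\le N^{-c}. \tag{6}$$
All squared distances $|X_u-X_v|^2$ are of order $p$. Taking the trace of the $X$ block in (6) therefore shows that the total new weight is bounded above and away from zero.

For distinct $u,v\in\mathcal T$,
$$X_u^\top(X_u-X_v)=\tfrac12\big(|X_u-X_v|^2+|X_u|^2-|X_v|^2\big)\ge c_0p/4 .$$
So the new degrees satisfy $\tilde\pi_u\le4X_u^\top\tilde G_u/(c_0p)\le C|\tilde G_u|$. Hence, for every $A\subset\mathcal T$,
$$\sum_{u\in A}\tilde\pi_u\le Cp^5(|A|/N)^{1/2}+N^{-c}. \tag{7}$$

*Step 2: within-subject pairs.* The elimination may create within-subject pairs, and we show that their weight is negligible. Let $\nu_u=\sum_vB_{uv}$. On $\{u:\nu_u>0\}$, the matrix $(B_{uv}/\nu_u)$ is stochastic and has rank at most $|\mathcal H|$. Its trace is therefore at most $|\mathcal H|\le N^{1-c}$.

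Put $\zeta=N^{-c/2}$ and $A=\{u:B_{uu}>\zeta\nu_u\}$. Then $|A|\le N^{1-c/2}$. Outside $A$, the inequality $\nu_u\le B_{uu}+\tilde\pi_u$ gives $B_{uu}\le2\zeta\tilde\pi_u$. Since $B_{uv}\le(B_{uu}+B_{vv})/2$, the within-subject pairs that avoid $A$ have total weight $O(\zeta)$. Those that meet $A$ are controlled by (7). The total within-subject weight is thus $O(N^{-c})$, with a smaller $c$.

*Step 3: extracting a matching.* Delete the within-subject pairs. Also delete all pairs that meet a subject whose total degree exceeds $p^{14}/N$. There are at most $CNp^{-14}$ such subjects, so by (7) the deleted weight is $O(p^{-2})$. Let $\sigma\asymp1$ be the weight that remains.

Draw $m$ pairs successively, each with probability proportional to its weight among the pairs that avoid the subjects already used. At each draw the excluded weight is at most $2mp^{14}/N\le2p^{-2}$. Each matrix $(\xi_u-\xi_v)(\xi_u-\xi_v)^\top$ has Frobenius norm $O(p)$. Splitting these matrices into conditional means and martingale differences gives
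$$E\big\|A^--\xi_{\mathcal T}^\top\tilde L\xi_{\mathcal T}/(2\sigma)\big\|_F\le Cp\,(p^{-2}+m^{-1/2})=o(1). \tag{8}$$
Fix a matching that satisfies this bound.

*Step 4: applying Lemma 6.* Rotate both $X$ and $W$ to the basis $(q_s)$, which leaves $\Phi$ unchanged. Let $A_s^\pm$ and $A_s^0$ be the $2\times2$ blocks for coordinate $s$. Fischer's determinant inequality gives $\sum_s\Phi(A_s)\le\Phi(A)$ for each of the three matrices. Write
$$A_s^\pm=(A_s^0)^{1/2}(I\pm K_s)(A_s^0)^{1/2}.$$
Then $\mathcal I(K_s)=\Phi(A_s^+)+\Phi(A_s^-)-2\Phi(A_s^0)$, and Lemma 6 yields
$$\sum_s\mathcal I(K_s)\le\log N+C\log p,\qquad\sum_s\Phi(A_s^0)\le C\log p .$$
Let $\mathcal G=\{s:\mathcal I(K_s)\le C'/\varepsilon,\ \Phi(A_s^0)\le p^{-1/2}\}$. For a large constant $C'$, we have $|\mathcal G|\ge(1-\varepsilon)p$.

Uniformly on $\mathcal G$, the norm $\|K_s\|$ is bounded away from one and $A_s^-=I-K_s+o(1)$. By (6) and (8),
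$$\lambda_s=2\sigma(1-K_{s,11})+o(1),\qquad\theta_s=\frac{K_{s,12}}{1-K_{s,11}}+o(1).$$
Lemma 5 and the continuity of $J$ complete the proof. ∎

**Proof of Theorem 2** Fix a visit and two subjects. Let $\Lambda$ be the product in (3) and $\bar\Lambda=\min(\Lambda,N^{1-\eta})$. Let $P_*$ be the law of the pair $(\xi,\xi')$ that has density $\Lambda$ relative to independence.

Under $P_*$, $\log\Lambda$ is a sum of $p$ independent Gaussian quadratic polynomials with bounded coefficients. Their means are $J(t_s)$ by Lemma 5. Thus $\log E_*\Lambda^x\le x\sum_sJ(t_s)+Cpx^2$ for small $x>0$. Since $p=O(\log N)$, a small fixed $x$ gives $P_*(\Lambda>N^{1-\eta})\le N^{-c}$.

Put $Z_{us}=\{1-a(t_s)\}(X_{us}-t_sW_{us})$, so that $E(\Lambda\Delta_e\mid\xi_u)=Z_u$. Bounding the squared bias and the conditional variance separately,
$$E|NG_u-Z_u|^2\le CE_*\big[|\Delta_e|^21\{\Lambda>N^{1-\eta}\}\big]+CN^{-\eta}E_*|\Delta_e|^2\le N^{-c}.$$
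Also $E(\bar\Lambda\mid\xi_u)\le1$ and $E\bar\Lambda^2\le N^{1-\eta}$. By Markov's inequality, with probability tending to one,
$$\sum_eb_e\le\bar p,\quad\sum_eb_e^2\le N^{-1-c},\quad\sum_u\pi_u^2\le N^{-c},\quad\|NG-Z\|_F^2\le N^{1-c}. \tag{9}$$
By Lemma 1(a), $\|Z\|_F^2\le CNp$ and $D=X^\top G=D^0+O(N^{-c})$. Here $D^0$ is diagonal, with entries $n\{1-a(t_s)\}$ bounded away from zero.

Condition on such a design. Lemma 2 gives $E|U|^2\le C\bar p/N$, so $P(|U|>cr)\le C\bar p^{-3}$. Outside this event and the exceptional event of Lemma 3, every subgradient $g$ on the sphere $|\delta|=r$ has $\delta^\top g>0$. By convexity, all minimizers lie inside the sphere. Lemmas 2 and 3 and (9) now give
$$\hat\beta_{S,s}-\beta_s=\frac1{2\gamma ND^0_{ss}}\sum_uZ_{us}\psi(\epsilon_u)+O(N^{-1/2-c}),\qquad s\in S, \tag{10}$$
with conditional probability at least $1-C\bar p^{-3}$. This is the stated expansion.

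By Lemma 1(a), the leading term has conditional variance $\tau^2\{V(t_s)+o(1)\}/M$. The exceptional event adds at most $Cp^2\bar p^{-3}=o(1)$ to the truncated risk. Averaging over $S$ proves the risk bound. ∎

The derivation of (10) used only (9), the bounds on $Z$ and $D$, and $p=N^{o(1)}$. It therefore also covers the equal weights $b_e=1/(NM)$, for which these hold with $Z=X$ and $D^0=nI_p$.

**Proof of Theorem 1** The function $v$ is convex and nonincreasing. It is lower semicontinuous by compactness, and hence continuous on $[0,\infty)$.

*Lower bound.* We need only consider weightings with $\sum_eb_e=1$ and $\mathcal R_d(b)\le V(0)+1$. Take the basis of Lemma 4 and the set $\mathcal G$ of Lemma 7.

We have $w_s=(I_N\otimes P_0)x_s$, where $P_0=(n^{-1}\mathbf 1\mathbf 1^\top-\omega I)/\sqrt{\omega(1-\omega)}$. The matrices $I$ and $P_0$ form an orthonormal basis of the algebra of exchangeable matrices under $\langle A,B\rangle=n^{-1}\operatorname{tr}(AB\Omega)$. Write $R(I-\theta_sP_0)=\alpha I+\alpha'P_0$. Taking the inner product with $I-\theta_sP_0$ gives $V(\theta_s)=\alpha-\theta_s\alpha'$.

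For $s\in\mathcal G$, put $y=x_s-\theta_sw_s$. Then $z_s^\top\mathbf Ry=\alpha-\theta_s\alpha'=V(\theta_s)$. By Lemma 1(a), $y^\top\mathbf Ry/M=V(\theta_s)+o(1)$. Since $\mathbf R$ is positive definite,
$$Mz_s^\top\mathbf Rz_s\ge2z_s^\top\mathbf Ry-y^\top\mathbf Ry/M=V(\theta_s)-o(1).$$
Project $\theta_s$ onto $[0,t_*]$ for $s\in\mathcal G$, which increases neither $V$ nor $J$. Assign the value $0$ to the other indices. For large $N$, the empirical law of these $p$ numbers has $EJ\le\kappa+\varepsilon$. Thus (5) gives
$$\mathcal R_d(b)\ge v(\kappa+\varepsilon)-\varepsilon V(0)-o(1),$$
uniformly in $b$. Let $\varepsilon\downarrow0$.

*Upper bound.* If $\kappa=0$, use equal weights. If $\kappa>0$, take $0<\kappa'<\kappa$. Choose $t_1,\dots,t_p$ whose empirical law converges to a minimizer for $v(\kappa')$. Theorem 2 applies with small $\eta$ and gives $\mathcal R_d(b)\le v(\kappa')+o_p(1)$. Let $\kappa'\uparrow\kappa$.

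*Parts (a)–(c).* Parts (a) and (b) hold because $V$ is minimized only at $t_*$ and $J$ vanishes only at $0$. For (c), differentiating (2) gives
$$a'(t)=\frac{4t}{(1+t^2)^2(1+2a)},\qquad J'(t)=\frac{2t}{(1+t^2)(1+a)} .$$
On $(0,t_*)$, the logarithmic derivative of $J'(t)/(t_*-t)$ is
$$\Big(\frac1t-\frac{2t}{1+t^2}\Big)+\Big(\frac1{t_*-t}-\frac{a'}{1+a}\Big).$$
When $t_*\le1$ both brackets are nonnegative, the second because $a'\le4t\le1/(1-t)$. The derivative of $V\circ J^{-1}$ is a negative multiple of $(t_*-t)/J'(t)$. Hence $V\circ J^{-1}$ is convex and decreasing on $[0,J(t_*)]$, and Jensen's inequality proves (c). ∎

**Proof of Theorem 3** (a) Equal weights give the upper bound. For the lower bound, put $W'_{ik}=\sum_{l\ne k}R_{kl}X_{il}$, whose coordinates have variance $\sigma_k^2<n$. With auxiliary independent standard normal vectors $\zeta_{ik}$, define
$$W^\pm_{ik}=n^{-1/2}W'_{ik}\pm(1-\sigma_k^2/n)^{1/2}\zeta_{ik}.$$
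For a weighting of bounded risk, apply Lemma 7 to both arrays, in the basis of Lemma 4. Since $\kappa=0$, all but $O(\sqrt\varepsilon\,p)$ indices have $\lambda_s\ge c_1$ and $J(\theta_s^\pm)\le\sqrt\varepsilon$. For these indices,
$$Mz_s^\top\mathbf Rz_s\ge2z_s^\top\mathbf Rx_s-x_s^\top\mathbf Rx_s/M=1-\sqrt n(\theta_s^++\theta_s^-)-o(1).$$
Use (5) and let $\varepsilon\downarrow0$.

(b) The Cauchy–Schwarz inequality gives $Mz_s^\top\mathbf Rz_s\ge M/(x_s^\top\mathbf R^{-1}x_s)=n/\operatorname{tr}Q+o(1)$. Lemmas 4 and 7 then give the lower bound.

For the upper bound, take $W_{ik}=-\sum_{l\ne k}Q_{kl}X_{il}/(t^{(k)}Q_{kk})$. If $t^{(k)}=0$, take instead the covariate vector of any other visit. At visit $k$, use (3) with all $t_s=t^{(k)}$ and small $\eta$, multiplied by $Q_{kk}/\{1-a(t^{(k)})\}$. The proof of (9) treats each visit separately, so it applies with $Z=(I_N\otimes Q)X$. Here $D^0=(\operatorname{tr}Q)I_p$. The leading term of (10) has variance $\tau^2\{n/\operatorname{tr}Q+o(1)\}/M$, and the risk bound follows as before. ∎
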